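# The Integrality Gap of the Clutter of Odd $st$-Walks with No $\mathcal O_5$ Minor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two minors prevent a clutter of odd $st$-walks from being ideal: the clutter $\mathcal O_5$ of odd circuits of $K_5$, and the clutter of lines of the Fano matroid. We ask how much is lost if only $\mathcal O_5$ is excluded. We prove that the integrality gap is then at most $4/3$, and that this value is attained. More precisely, let $p$ and $q$ be the minimum sizes of an $st$-cut and of a signature. If $p<2q$, there is a fractional packing of value $p-p^2/(4q)$, and this is tight whenever $4$ divides $p$. For $st$-eulerian signed graphs with no $\mathcal O_5$ minor, we show that the integral packing theorem of Abdi and Guenin survives Fano minors when $p\geq 2q-2$. This threshold is best possible for every $q\ge 3$.

## 1 Introduction

A *clutter* $\mathcal C$ is a family of subsets of a finite set $E$, none of which contains another. A *cover* is a subset of $E$ meeting every member. Given capacities $w\in\mathbb Z_+^E$, let $\tau(\mathcal C,w)$ be the minimum capacity of a cover, and let $\nu^*(\mathcal C,w)$ be the common value of the dual linear programs

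$$(P)\qquad \min\Big\{\sum_{e\in E} w_ex_e:\ x\ge0,\ \ x(C)\ge1\ \text{ for } C\in\mathcal C\Big\},$$

$$(D)\qquad \max\Big\{\sum_{C\in\mathcal C} y_C:\ y\ge0,\ \ \sum_{C\ni e}y_C\le w_e\ \text{ for } e\in E\Big\}.$$

Feasible solutions of $(D)$ are *fractional packings*. The supremum of $\tau/\nu^*$ over $w$ is the *integrality gap* of $\mathcal C$, and $\mathcal C$ is *ideal* if the gap is $1$. For minors of clutters, and for binary and cycling clutters, we follow [1].

A *signed graph* $(G,\Sigma)$ consists of a graph $G=(V,E)$, possibly with loops and parallel edges, and a set $\Sigma\subseteq E$. An edge set is *odd* or *even* according to the parity of its intersection with $\Sigma$. Fix $s,t\in V$. The *odd $st$-walks* are the odd $st$-paths, together with the unions of an even $st$-path and an odd circuit having at most one common vertex. They form a binary clutter, which for $s=t$ is the clutter of odd circuits. Write $\mathcal O_5$ for the clutter of odd circuits of $K_5$ and $\mathcal L_7$ for the clutter of lines of the Fano matroid.

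**Theorem 1 (Guenin [7], Abdi and Guenin [1, 2])** *For a clutter of odd $st$-walks, the following are equivalent: it is ideal; it is cycling; it has neither $\mathcal O_5$ nor $\mathcal L_7$ as a minor.*

The two exclusions differ in character. Every planar signed graph avoids $\mathcal O_5$, wherever $s$ and $t$ are placed. On the other hand, $\mathcal L_7$ arises from a series-parallel graph on four vertices. It is therefore natural to ask what remains of Theorem 1 when $\mathcal L_7$ is allowed.

For binary clutters in general, no bound on the gap remains. Substitute a copy of $\mathcal L_7$ for each element of $\mathcal L_7$, and iterate. With $n$ levels and unit capacities we get $\tau=3^n$ and $\nu^*=(7/3)^n$. These clutters are ports of 2-sums of copies of an eight-element matroid. They therefore contain neither $\mathcal O_5$ nor its blocker, which are ports of 3-connected matroids on eleven elements (see [12]).

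We show that for odd $st$-walks, Fano minors cannot compound in this way.

**Theorem 2** *A clutter of odd $st$-walks with no $\mathcal O_5$ minor has integrality gap at most $4/3$. The bound is attained by a clutter on ten elements.*

The worst case is thus not $\mathcal L_7$ itself, whose gap is $9/7$. Sharper and integral versions of Theorem 2 appear in Section 3. The proofs use only the case $s=t$ of Theorem 1.

We know of no earlier study of this gap. The closest approximate results concern other families. For odd $st$-paths, Schrijver and Seymour [11] bound the covering number by twice the fractional packing number. For odd $st$-trails, Ibrahimpur and Swamy [9] bound it by twice the packing number plus one. Neither result bounds the covers of odd $st$-walks, since an odd $st$-walk may be disconnected. Our integral results do borrow from [9] the idea of treating parity and $st$-connectivity separately.

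## 2 Restating Theorem 2

We represent capacities by parallel edges of the same sign, and *disjoint* always means edge-disjoint. Accordingly, $\tau$ and $\nu^*$ now refer to the odd $st$-walks of $(G,\Sigma)$ with unit capacities. Let $\nu$ be the maximum number of disjoint odd $st$-walks. The signed graph *packs* if $\tau=\nu$.

A *signature* is a set $\Sigma\triangle\delta(U)$ with $U\subseteq V-\{s,t\}$, and to *resign* is to replace $\Sigma$ by a signature. *Minors* are obtained by resigning, deleting edges and contracting even edges, and isolated vertices are ignored. A *$\widetilde{K_5}$ minor* is a minor isomorphic to $(K_5,E(K_5))$ in which $s=t$. Such a minor exists exactly when the clutter has an $\mathcal O_5$ minor [2, Section 1.2]. Adding parallel edges of the same sign does not create one.

**Theorem 3 (Guenin [6], Geelen and Guenin [4])** *Suppose that $s=t$ and $(G,\Sigma)$ has no $\widetilde{K_5}$ minor. Then $\nu^*$ equals the minimum size of a signature. If all degrees are even, then so does $\nu$.*

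This settles the case $s=t$ of Theorem 2, so from now on we assume $s\ne t$. Let $\tau_{st}$ and $\tau_\Sigma$ be the minimum sizes of an $st$-cut and of a signature. A *cycle* is an edge set in which all degrees are even. An *$st$-join* is an edge set whose vertices of odd degree are exactly $s$ and $t$. We call $(G,\Sigma)$ *$st$-eulerian* if every vertex other than $s,t$ has even degree and $\deg(s)\equiv|\Sigma| \pmod 2$.

**Proposition 4 ([1, 2, 7])** *Every odd $st$-join contains an odd $st$-walk, and $\tau=\min\{\tau_{st},\tau_\Sigma\}$. If $(G,\Sigma)$ is $st$-eulerian, then $\tau_{st}$, $\tau_\Sigma$ and $\nu$ all have the parity of $|\Sigma|$.*

The statement on $\nu$ holds because otherwise the complement of a maximum packing would be an odd $st$-join. We will apply Theorem 3 through the following observation, which is immediate from the definitions.

**Remark 5** *Let $F$ be a set of even edges forming a connected subgraph that contains $s$ and $t$. Then $(G/F,\Sigma)$ is a minor with $s=t$. Each of its signatures is a signature of $(G,\Sigma)$, and so has size at least $\tau_\Sigma$.*

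In particular, this applies to any even $st$-path $P$, after resigning so that all edges of $P$ are even. We denote the resulting minor by $(G,\Sigma)/P$.

The bound in Theorem 2 now takes the following form.

**Theorem 6** *If $(G,\Sigma)$ has no $\widetilde{K_5}$ minor, then $\nu^*\ge\frac34\tau$.*

## 3 Extensions of Theorem 2

More can be said by keeping $\tau_{st}$ and $\tau_\Sigma$ apart, as is done in [1, Section 3]. For $p,q\ge0$ define

$$\varphi(p,q):=\min_{0\le d\le1}\big(pd+q(1-d)^2\big)=\begin{cases}p-\dfrac{p^2}{4q}&\text{if }p<2q,\\[2mm] q&\text{if }p\ge2q.\end{cases}$$

**Theorem 7** *If $(G,\Sigma)$ has no $\widetilde{K_5}$ minor, then $\nu^*\ge\varphi(\tau_{st},\tau_\Sigma)$. For all positive integers $p,q$ with $p$ divisible by $4$, equality holds for some such signed graph with $\tau_{st}=p$ and $\tau_\Sigma=q$.*

The function $\varphi$ is nondecreasing in each variable and $\varphi(\tau,\tau)=\frac34\tau$, so Theorem 6 follows. By Theorem 3 and Remark 5, the inequality in Theorem 7 follows in turn from the next result, in which no minor is excluded.

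**Theorem 8** *Let $\rho\geq0$. Suppose that for every even $st$-path $P$, the odd circuits of $(G,\Sigma)/P$ have a fractional packing of value $\rho$. Then $\nu^*\ge\varphi(\tau_{st},\rho)$.*

We turn to integral packings. The next theorem determines exactly the pairs $(\tau_{st},\tau_\Sigma)$ for which the packing theorem of [1] needs its Fano hypothesis.

**Theorem 9** *Let $(G,\Sigma)$ be $st$-eulerian with no $\widetilde{K_5}$ minor. If it does not pack, then*

$$\tau_{st}\le2\nu+1\qquad\text{and}\qquad 3\le\tau_{st}\le2\tau_\Sigma-3.$$

*Conversely, let $p,q$ be integers of the same parity with $3\le p\le2q-3$. Then some $st$-eulerian signed graph with no $\widetilde{K_5}$ minor has $\tau_{st}=p$, $\tau_\Sigma=q$ and $\nu^*<\tau$.*

In particular, $\tau\le2\nu+1$ for every $st$-eulerian signed graph with no $\widetilde{K_5}$ minor.

Behind Theorem 9 lies an exact formula for $\tau$. Let $G_{st}$ be obtained from $G$ by identifying $s$ and $t$, and let $\mu$ be the maximum number of disjoint odd circuits of $(G_{st},\Sigma)$.

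**Theorem 10** *If $(G,\Sigma)$ is $st$-eulerian with no $\widetilde{K_5}$ minor, then $\tau=\min\{\tau_{st},\mu\}$.*

Note that $(G_{st},\Sigma)$ need not be a minor of $(G,\Sigma)$, so Theorem 3 does not apply to it.

## 4 Applications

### 4.1 Computing the covering number

Guenin and Stuive [8] give a polynomial algorithm that either solves the flow problem for odd $st$-walks or finds an obstruction. The covering number can be computed even in the presence of the Fano obstruction.

**Corollary 11** *For signed graphs with no $\widetilde{K_5}$ minor and with integer capacities, the minimum capacity of a cover of the odd $st$-walks can be computed in polynomial time.*

*Proof.* Let $\mu^*$ be the fractional packing number of the odd circuits of $(G_{st},\Sigma)$. Every signature meets these circuits, so $\mu^*\le\tau_\Sigma$. Doubling all edges and applying Theorem 10 gives $\mu^*\ge\tau$. Hence $\tau=\min\{\tau_{st},\mu^*\}$. The first term is a minimum cut, and the second can be computed by the ellipsoid method [5]. □

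### 4.2 Odd circuits and odd $T$-joins

Theorem 18 of [1] concerns plane signed grafts and excludes a Fano minor. Without that exclusion we obtain the following.

**Corollary 12** *Let $(G,\Sigma)$ be a connected plane signed graph with exactly two odd faces, and let $T\subseteq V$ have even size. Let $g$ and $\ell$ be the minimum sizes of an odd circuit and of an odd $T$-join. Then the edge sets meeting all odd circuits and all odd $T$-joins have a fractional packing of value $\varphi(g,\ell)\geq\frac34\min\{g,\ell\}$. If the sizes of all odd cycles and odd $T$-joins have the same parity and $g\ge2\ell-2$, then there are $\min\{g,\ell\}$ disjoint such sets.*

*Proof.* We dualize as in [1]. Let $J$ be an odd $T$-join, and let $s,t$ be the vertices of the dual $G^*$ corresponding to the odd faces. The $st$-cuts of $(G^*,J)$ are the odd cycles of $(G,\Sigma)$, and its signatures are the odd $T$-joins. Thus $\tau_{st}=g$ and $\tau_\Sigma=\ell$ in $(G^*,J)$, and every odd $st$-walk is a set of the required kind. The parity assumption makes $(G^*,J)$ $st$-eulerian. As $G^*$ is planar, Theorems 7 and 9 apply. □

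### 4.3 Arbitrary signed graphs

Theorem 8 transfers any bound on the gap for odd circuits to odd $st$-walks. Once that bound reaches $2$, the terminals cost nothing.

**Corollary 13** *Let $\gamma\ge1$, and suppose that $\tau\le\gamma\nu^*$ holds in every minor of $(G,\Sigma)$ with $s=t$. Then $(G,\Sigma)$ satisfies $\tau\le\frac4{4-\gamma}\nu^*$ if $\gamma\le2$, and $\tau\le\gamma\nu^*$ if $\gamma\ge2$.*

*Proof.* Contraction does not decrease the covering number, so Theorem 8 gives $\nu^*\ge\varphi(\tau,\tau/\gamma)$. □

## 5 Extremal Examples

A *digon* is a pair of edges with the same two ends, one odd and one even. A *chain* is a path with every edge replaced by a digon.

### 5.1 Sharpness of Theorems 2, 7 and 9

Take positive integers $k,m,n$. The *cylinder* has a vertex in row $i$ and column $j$ whenever $0\le i\le m$, $j\in\mathbb Z_{2k}$ and $i+j$ is even. Each row thus has exactly one vertex in the columns $j,j+1$. For $1\le i\le m$, join these vertices of rows $i-1$ and $i$ by an edge $e_{ij}$.

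Then $R_i:=\{e_{ij}:j\in\mathbb Z_{2k}\}$ is a circuit, and $Q_j:=\{e_{ij}:1\le i\le m\}$ is a path from row $0$ to row $m$. The odd edges of the cylinder are those of $Q_0$.

Join $s$ by a digon to each of the $k$ vertices of row $0$, and $t$ by a digon to each of the $k$ vertices of row $m$. Call the edges of these digons *spokes*. Finally add $n$ even edges between $s$ and $t$. Denote the result by $W(k,m,n)$.

**Lemma 14** *Let $p=2k+n$ and $q=2k+m$. Then $W(k,m,n)$ has no $\widetilde{K_5}$ minor, has $\tau_{st}=p$ and $\tau_\Sigma=q$, and is $st$-eulerian if $p\equiv q\pmod 2$. Moreover,*

$$\nu^*\le p-\frac{2kn}{q}=q-\frac{m(q-n)}q.$$

*Proof.* Draw the cylinder on an annulus. Its odd edges are those crossing a curve that joins the two boundaries, so it has at most two odd faces. Every minor of it inherits a plane drawing with at most two odd faces. Deleting the vertex $s=t$ from a $\widetilde{K_5}$ minor of $W(k,m,n)$ would exhibit $(K_4,E(K_4))$ as a minor of the cylinder. This is impossible, as that signed graph has four odd faces.

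The paths $Q_j$ extend along spokes to $2k$ disjoint $st$-paths. With the $n$ direct edges, this gives $\tau_{st}=\deg(s)=p$. The $m$ circuits $R_i$ and the $2k$ digons of spokes are disjoint and odd, so $\tau_\Sigma=|\Sigma|=q$. All vertices other than $s,t$ have degree four, which gives the eulerian statement.

Give length $1$ to the cylinder edges, $k$ to the spokes, and $m$ to the direct edges. The set $Q_{j-1}\cup Q_j$ is a cut of the cylinder, so an odd circuit of the cylinder meets every $Q_j$. Any other odd circuit uses at least two spokes. Hence all odd circuits have length at least $2k$.

An $st$-path has length at least $2k+m$ unless it is a direct edge. A direct edge is even and has length $m$. So every odd $st$-walk has length at least $q$. Dividing the lengths by $q$ gives a feasible solution of $(P)$ of value $(2km+4k^2+nm)/q$, which equals both stated expressions. □

We can now prove all the sharpness statements, given the lower bound in Theorem 7.

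*Theorem 7.* If $p<2q$, take $W(p/4,\,q-p/2,\,p/2)$. If $p\ge2q$, take $p$ even edges between $s$ and $t$ together with $q$ odd loops.

*Theorem 2.* The signed graph $W(1,2,2)$ is a chain of four digons from $s$ to $t$, plus two even edges between $s$ and $t$. It has ten edges, $\tau=4$ and $\nu^*=3$.

*Theorem 9.* Let $2k$ be the largest even integer less than $\min\{p,q\}$, and put $m=q-2k$ and $n=p-2k$. As $p,q\geq3$, all three parameters are positive. If $p\le q$, then $n\le2<q$. If $p>q$, then $n\le(2q-3)-(q-2)<q$. So Lemma 14 gives $\nu^*<\min\{p,q\}$.

### 5.2 Integral packings lose more

The signed graph $W(1,1,1)$ is a chain of three digons plus one even edge between $s$ and $t$. Its odd $st$-walks form $\mathcal L_7$, and it attains $\tau=2\nu+1$.

**Remark 15** *For every $N\ge1$ there is a planar $st$-eulerian signed graph with $\tau=3N$ and $\nu\le2N$.*

*Proof.* Glue $N$ copies of $W(1,1,1)$ along $s$ and $t$, so that $\tau_{st}=\tau_\Sigma=3N$. The circuit in an odd $st$-walk, if there is one, is a digon. Suppose that a packing takes its circuits from exactly $j$ chains.

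Those chains carry no $st$-path of the packing. Each other chain carries at most two, and at most one of them is odd, since a chain has three odd edges. So the size of the packing is at most $N+2(N-j)$ and also at most $3j+(N-j)$. These two bounds average to $2N$. □

Thus, for $st$-eulerian signed graphs with no $\widetilde{K_5}$ minor, the asymptotically worst ratio $\nu/\tau$ lies between $1/2$ and $2/3$. We have not determined it.

### 5.3 Four terminals

Odd $st$-walks are the minimal odd $T$-joins for $|T|=2$. This restriction on $T$ cannot be dropped from Theorem 6.

**Remark 16** *There is a planar signed graph with a set $T$ of four vertices whose odd $T$-joins satisfy $\tau/\nu^*\ge15/11>4/3$.*

*Proof.* Join each pair of vertices of $T$ by $18$ odd *direct* edges and by a chain of four digons. A minimal cover is a $T$-cut or a set $\Sigma\triangle\delta(U)$ with $|U\cap T|$ even [2, Proposition 1.2]. A $T$-cut has at least $3(18+2)=60$ edges. A set of the second kind has an edge in each of the $24$ digons and at least $36$ direct edges. So $\tau\geq60$.

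Give length $1/3$ to the direct edges and $1/6$ to the others, for a total of $44$. A $T$-join is a disjoint union of two paths pairing up $T$ and some circuits, and each of these has length at least $1/3$. A path through a chain has length at least $2/3$. So a $T$-join of length less than $1$ consists of two direct edges, and is even. Hence $\nu^*\le44$. □

## 6 Proof of Theorem 8

We split a feasible solution of $(P)$ into two parts, one of which pays for the $st$-paths and the other for the odd circuits.

**Lemma 17** *Let $x$ be a positive length function on $E$ under which every odd $st$-join has length at least $1$. Suppose that a shortest $st$-path $P$ has length $d<1$. Then $x=y+z$ for some $y,z\ge0$ such that*

- *(i) $y(Q)\ge d$ for every $st$-path $Q$,*
- *(ii) $z(P)=0$, and*
- *(iii) $z(C)\ge(1-d)^2$ for every odd circuit $C$.*

*Proof.* As $d<1$, the path $P$ is even. For an odd circuit $C$, the set $P\triangle C$ is then an odd $st$-join, so

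$$x(C)\ge1-d.\tag{1}$$

On the components not containing $s$ we may therefore take $z=x$. So assume that $G$ is connected.

Regard each edge $e$ as an interval of length $x_e$. On the resulting metric space, let $a$ and $b$ be the distances from $s$ and from $t$, and put

$$h:=a+b,\qquad f:=\frac{d\cdot a}{a+b}.$$

The triangle inequality gives $h\ge d$ and $|a-b|\le d$. Each edge divides into finitely many intervals on which the derivatives $a'$ and $b'$ are constant and equal to $\pm1$. On such an interval $f'=d(a'b-ab')/h^2$, and there are two possibilities:

- the interval is *level*: $a'=-b'$, so $h'=0$ and $|f'|=d/h$;
- the interval is *steep*: $a'=b'$, so $|h'|=2$ and $|f'|\le d^2/h^2$.

In both cases $|f'|\le d/h\le1$. Define

$$y_e:=\int_e|f'|,\qquad z_e:=\int_e\big(1-|f'|\big).$$

Since $f(s)=0$ and $f(t)=d$, (i) holds. Along $P$ we have $h=d$ and $|f'|=1$, so (ii) holds. To prove (iii), fix an odd circuit $C$.

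We claim that $h\ge1$ at some point of $C$. Take a shortest-path tree rooted at $s$, and let $P_v$ denote its path from $s$ to $v$. The circuit $C$ is the symmetric difference of the fundamental circuits of its non-tree edges. So some edge $e=uv$ of $C$ has an odd fundamental circuit.

As $|a(u)-a(v)|\le x_e$, there is a point $c$ of $e$ with

$$a(c)=a(u)+|uc|=a(v)+|vc|,$$

where $|uc|$ and $|vc|$ are the lengths of the two parts of $e$. By symmetry we may assume that $b(c)=|vc|+b(v)$. Then

$$h(c)=a(u)+x_e+b(v)\ge a(v)+b(v).$$

Let $Q$ be a shortest $vt$-path. The $st$-joins $P_u\triangle\{e\}\triangle Q$ and $P_v\triangle Q$ both have length at most $h(c)$. Their symmetric difference is the fundamental circuit of $e$, so one of them is odd. Hence $h(c)\ge1$, as claimed.

Let $\theta\geq d$ be the minimum of $h$ on $C$. Then $1-|f'|\ge1-d/\theta$ on $C$. If $\theta\ge1$, then (iii) follows from (1), so assume that $\theta<1$.

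Walk from a minimum point of $h$ to $c$ along each of the two arcs of $C$. On each arc, mark the points at which $h$ takes a value in $(\theta,1)$ for the first time. The marked points of one arc form finitely many steep intervals, which $h$ maps bijectively onto $(\theta,1)$ with slope $2$. So the marked part of $C$ has total length $1-\theta$, and it contributes to $z(C)$ at least

$$2\cdot\frac12\int_\theta^1\Big(1-\frac{d^2}{r^2}\Big)\,\mathrm dr=1-\theta-\frac{d^2}\theta+d^2.$$

By (1), the rest of $C$ has length at least $\theta-d$. It contributes at least

$$(\theta-d)\Big(1-\frac d\theta\Big)=\theta-2d+\frac{d^2}\theta.$$

The two contributions add up to $(1-d)^2$. □

*Proof of Theorem 8.* We may assume that there is an $st$-path, since $\varphi(0,\rho)=0$. Let $x$ be feasible for $(P)$. We must show that $x(E)\ge\varphi(\tau_{st},\rho)$, and by continuity we may assume that $x$ is positive.

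Let $P$ be a shortest $st$-path, of length $d$. By Menger's theorem there are $\tau_{st}$ disjoint $st$-paths. If $d\ge1$, they give $x(E)\ge\tau_{st}\ge\varphi(\tau_{st},\rho)$.

Otherwise $P$ is even, and we take $y,z$ from Lemma 17. By (i), $y(E)\ge d\,\tau_{st}$. Every odd circuit of $(G,\Sigma)/P$ extends, by a possibly empty subpath of $P$, to an odd circuit of $(G,\Sigma)$. By (ii) and (iii), its $z$-length is at least $(1-d)^2$. Summing over a fractional packing of value $\rho$ gives $z(E)\ge(1-d)^2\rho$. Therefore

$$x(E)\ge d\,\tau_{st}+(1-d)^2\rho\ge\varphi(\tau_{st},\rho).\qquad\square$$

Together with Section 5.1, this proves Theorems 2, 6 and 7.

## 7 Proofs of Theorems 9 and 10

### 7.1 Finding odd circuits

The first case of the proof below is the eulerian case of a known min-max formula for odd closed trails through a fixed vertex. That formula derives from Chudnovsky et al. [3]; see [9, Theorem 6.1] and [10], where it is credited to Churchley. We include a direct argument that symmetrizes a flow, in the spirit of Tutte [13].

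*Proof of Theorem 10.* Every signature meets every odd circuit of $(G_{st},\Sigma)$, so $\mu\le\tau_\Sigma$. It therefore suffices to show that $\mu\ge\tau_{st}$ or $\mu\ge\tau_\Sigma$.

Let $D$ be the double cover of $(G,\Sigma)$. It has vertices $v^0,v^1$ for each $v\in V$. An even edge $uv$ lifts to $u^0v^0$ and $u^1v^1$, and an odd edge $uv$ lifts to $u^0v^1$ and $u^1v^0$. Let $\iota$ be the automorphism of $D$ that exchanges the superscripts.

Among the vertex sets containing $s^0,t^0$ and avoiding $s^1,t^1$, choose $X$ with $\lambda:=|\delta_D(X)|$ minimum and, subject to that, with $|X|$ minimum. The complement of $\iota(X)$ also gives a minimum cut, and minimizers are closed under intersection. Hence $X\cap\iota(X)=\emptyset$. Minimality also shows that every component of $D[X]$ contains $s^0$ or $t^0$.

Resigning at a vertex $v\notin\{s,t\}$ merely exchanges the names $v^0$ and $v^1$. So we may assume that $X=U^0:=\{v^0:v\in U\}$ for some $U\subseteq V$. Let $F$ be the set of even edges with both ends in $U$. Then $D[X]$ is a copy of the graph $(U,F)$.

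*Case 1: $(U,F)$ has two components, with vertex sets $S\ni s$ and $S'\ni t$.* Then

$$\lambda=|\delta_D(S^0)|+|\delta_D(S'^{\,0})|\ge|\delta_G(S)|+|\delta_G(S')|\ge2\tau_{st}.$$

Let $r$ be the identified vertex of $G_{st}$. Identifying $s^i$ and $t^i$ into $r^i$, for $i=0,1$, turns $D$ into the double cover of $G_{st}$. All its degrees are even, so $\lambda$ is even. Take $\lambda$ disjoint $r^0r^1$-paths and orient them towards $r^1$. The remaining edges form a cycle, which we orient as a union of directed circuits.

For a half-edge $\eta$ of $G_{st}$ at a vertex $v$, let $\varepsilon_i(\eta)$ be $1$ if its lift at $v^i$ is outgoing, and $-1$ otherwise. Put $\varepsilon:=(\varepsilon_0-\varepsilon_1)/2\in\{0,\pm1\}$. The values of $\varepsilon$ sum to $\lambda$ at $r$, and to $0$ at every other vertex. The two halves of an even edge have opposite values, and the two halves of an odd edge have equal values.

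Discard the edges of value $0$. At each vertex other than $r$, pair the half-edges of value $1$ with those of value $-1$. Following the pairings from $r$ produces disjoint trails from $r$ to $r$. The first and last half-edges of such a trail have opposite values if the trail is even, and equal values if it is odd. As the values at $r$ sum to $\lambda$, at least $\lambda/2$ of the trails are odd. Each odd trail contains an odd circuit, so $\mu\ge\lambda/2\ge\tau_{st}$.

*Case 2: $(U,F)$ is connected.* All degrees of $G/F$ are even. By Remark 5 and Theorem 3, $(G/F,\Sigma)$ has $\tau_\Sigma$ disjoint odd circuits.

A half-edge at the contracted vertex comes from a half-edge of $E-F$ at some $v\in U$. Lifting it at $v^0$ gives an edge of $\delta_D(X)$, and this correspondence is a bijection.

Take $\lambda$ disjoint paths in $D$ from $\{s^0,t^0\}$ to $\{s^1,t^1\}$. Each uses exactly one edge of $\delta_D(X)$, and every such edge is used. Their initial segments therefore give disjoint paths in $F$, one from $\{s,t\}$ to each half-edge at the contracted vertex.

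To each of our circuits through the contracted vertex, add the paths leading to its two half-edges there. Leave the other circuits unchanged. We obtain $\tau_\Sigma$ disjoint odd cycles of $G_{st}$, so $\mu\ge\tau_\Sigma$. □

### 7.2 Linking odd circuits to paths

Ibrahimpur and Swamy [9, Theorem 3.3] turn $k$ disjoint odd trails with ends in $\{s,t\}$ into $k$ disjoint odd $st$-trails, provided that $\tau_{st}\ge2k$. We need an eulerian counterpart, in which the odd circuits may avoid both terminals and the connectivity requirement is $2k-2$.

**Lemma 18** *Let $(G,\Sigma)$ be $st$-eulerian, and let $k\ge0$ be an integer with the parity of $|\Sigma|$. If $\mu\ge k$ and $\tau_{st}\ge2k-2$, then $\nu\ge k$.*

*Proof.* Fix $k$ and take a counterexample with the fewest edges. By Proposition 4, $\nu\le k-2$. In particular $k\ge2$, and so $\tau_{st}\ge k$.

Let $\mathcal P$ be a family of $\tau_{st}$ disjoint $st$-paths. All degrees of $G_{st}$ are even, so $E$ has a partition $\mathcal R$ into circuits of $G_{st}$, at least $k$ of which are odd. The number of odd members has the parity of $|\Sigma|$, and hence of $k$. Viewed in $G$, each member of $\mathcal R$ is either an $st$-path or a circuit through at most one of $s,t$.

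*Claim. If $e,e'$ are consecutive edges of a path in $\mathcal P$, then they lie in two distinct odd members of $\mathcal R$, and $\mathcal R$ has exactly $k$ odd members.*

To see this, write $e=uv$ and $e'=vu'$, and replace these two edges by one edge $uu'$ with the parity of $\{e,e'\}$. The new signed graph is $st$-eulerian, the parity of $|\Sigma|$ is unchanged, and there are still $\tau_{st}$ disjoint $st$-paths. Disjoint odd $st$-joins of the new signed graph yield disjoint odd $st$-joins of the old one. By minimality, the new signed graph has $\mu<k$.

Now the union of the members of $\mathcal R$ containing $e$ or $e'$ becomes a cycle of the same parity, and the other members are unaffected. So the number of odd parts in the partition is unchanged, unless $e,e'$ lie in distinct odd members, in which case it drops by two. It must drop below $k$, and the claim follows by parity.

Let $\pi$ be the number of members of $\mathcal R$ that are $st$-paths. Taking the odd paths, and pairing even paths with odd circuits, gives $\min\{\pi,k\}$ disjoint odd $st$-joins. Hence $\pi\le k-2$. A path of $\mathcal P$ with just one edge is a loop of $G_{st}$, and so belongs to $\mathcal R$. As $|\mathcal P|\ge k$, some $P\in\mathcal P$ has at least two edges. By the claim, $\mathcal R$ has exactly $k$ odd members.

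Let $\alpha$ and $\beta$ count the odd members that are circuits of $G$ through $s$ and through $t$, respectively. By the claim, the first edge of each path in $\mathcal P$ lies in a member that is an $st$-path or an odd circuit through $s$. Thus $\tau_{st}\le\pi+2\alpha$, and similarly $\tau_{st}\le\pi+2\beta$. It follows that

$$2k-2\le\tau_{st}\le\pi+\alpha+\beta\le(k-2)+k.$$

So equality holds throughout. Every odd member of $\mathcal R$ is therefore a circuit through $s$ or $t$, and $\mathcal R$ contains $k-2$ even $st$-paths.

Every edge of $P$ lies in an odd member. The first lies in a circuit through $s$, and the last in a circuit through $t$. Hence some inner vertex $v$ of $P$ lies both on an odd member $C$ through $s$ and on an odd member $C'$ through $t$.

The circuit $C$ splits into an odd and an even $sv$-path, and $C'$ splits into an odd and an even $vt$-path. So $C\cup C'$ splits into two odd $st$-joins. Pairing the other $k-2$ odd members with the $k-2$ even paths gives $k$ disjoint odd $st$-joins in all, a contradiction. □

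*Proof of Theorem 9.* Suppose that $(G,\Sigma)$ does not pack, and let $k:=\nu+2$. By Proposition 4, $k$ has the parity of $|\Sigma|$ and $k\le\tau$. By Theorem 10, $k\le\mu$. As $\nu<k$, Lemma 18 forces $\tau_{st}\le2k-3=2\nu+1$.

Since $\nu\le\tau_\Sigma-2$, this gives $\tau_{st}\le2\tau_\Sigma-3$. Finally, $\nu+2\le\tau_{st}\le2\nu+1$ implies that $\nu\ge1$, and so $\tau_{st}\ge3$. The converse was proved in Section 5.1. □
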